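\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\rset}{\mathbb R}
\newcommand{\R}{\mathrm{REP}}
\newcommand{\D}{\mathrm{DREP}}
\newcommand{\Va}{V_{\mathrm{av}}}
\newcommand{\Vl}{V_{\mathrm{last}}}
\newcommand{\Io}{I_{\mathrm{obs}}}
\newcommand{\Imis}{I_{\mathrm{mis}}}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\rmd}{\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Sticking the Landing Costs the Missing Information:\\
Efficiency of Reparameterized Gradients in\\ Importance Weighted Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

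\begin{document}
\maketitle

\begin{abstract}
Latent variable models are often fitted by stochastic gradient ascent on the Evidence Lower BOund (ELBO), or on the IWAE and VR-IWAE bounds, jointly in the model parameter $\theta$ and the encoder parameter $\phi$. Signal-to-noise analyses recommend the doubly-reparameterized (DREP) gradient over the reparameterized (REP) one, since it removes noise from the $\phi$-gradient and leaves the $\theta$-gradient unchanged. We prove that this ranking is reversed for the learning of $\theta$ in the following settings. For the ELBO with a location-scale encoder that is linear or has no amortization gap, DREP increases the asymptotic mean squared error of $\theta$ by an explicit matrix, however poor the variational approximation. For any VR-IWAE bound with $N$ samples and an encoder that can represent the posterior, averaged REP attains the Cram\'er--Rao bound, while DREP pays the missing information divided by $N$. With a slowly growing encoder, this extends to every smooth positive model on a cube, so that one draw per observation suffices for efficiency. Finally, when the encoder has many more than $N$ parameters, no first-order gradient estimator can both remove the encoder noise and preserve efficiency, and mixtures of REP and DREP achieve the best tradeoff.
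\end{abstract}

\section{Introduction}

Variational inference (VI) replaces an intractable marginal log-likelihood by a lower bound that can be maximized by stochastic gradient ascent (SGA). The bound depends on a model parameter $\theta$ and on the parameter $\phi$ of an approximate posterior, called the encoder. In maximum likelihood problems, $\theta$ is the quantity of interest and $\phi$ is a means of computing it.

The VR-IWAE bound of Daudel et al.\ (2023) is indexed by a number of samples $N$ and by $\alpha\in[0,1)$. It includes the ELBO and the IWAE bound (Burda et al., 2016), and it approximates the R\'enyi bound (Li and Turner, 2016). Its two main gradient estimators are the reparameterized (REP) estimator (Kingma and Welling, 2014) and the doubly-reparameterized (DREP) estimator (Tucker et al., 2019; Daudel et al., 2023). For $N=1$, DREP is the sticking-the-landing estimator of Roeder et al.\ (2017).

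Existing theory largely favors DREP. For $\alpha=0$, the Signal-to-Noise Ratio (SNR) of the REP gradient in $\phi$ vanishes as $N$ grows (Rainforth et al., 2018). Daudel and Roueff (2024) compute the SNR asymptotics of both estimators for all $\alpha$. They conclude for DREP, whose variance in $\phi$ vanishes when the encoder equals the posterior. For a fixed model, this property gives linear convergence when $N=1$ (Domke et al., 2023; Kim et al., 2024). SNR analyses have since been extended to other estimators (Daudel et al., 2026; Jiang et al., 2026).

The question behind the study of Daudel and Roueff is how the bound and the gradient estimator together affect what the algorithm learns. The SNR cannot settle it, because it treats each coordinate of the gradient separately. Convergence results for joint training (Surendran et al., 2025; Rohleff and Schropp, 2026) do not compare the two estimators either. We compute the error of $\theta$ itself, and find that \emph{the noise removed by DREP is a control variate for $\theta$}. SGA applies this control variate automatically, through the coupling between $\theta$ and $\phi$. Our contributions are the following.

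\begin{enumerate}[label=(\roman*),wide=0pt]
\item \textbf{REP dominates DREP for learning $\theta$ under arbitrary mismatch.} For the ELBO and the usual location-scale encoders, DREP adds an explicit positive semidefinite matrix to the asymptotic error of $\theta$. This holds for the last and for the averaged iterate, with no assumption on the quality of the approximation (Theorem~\ref{thm:elbo}). For $N>1$ we give an exact formula, whose extra term is controlled by the collapse of the weights (Proposition~\ref{prop:collapse}).

\item \textbf{REP is statistically efficient and DREP is not.} Let the encoder be able to represent the posterior. For every $(N,\alpha)$, averaged REP attains the Cram\'er--Rao bound $\Io^{-1}$, and DREP exceeds it by $\Io^{-1}\Imis\Io^{-1}/N$, where $\Imis$ is the missing information. On a fixed data set the two algorithms converge at different rates (Theorem~\ref{thm:eff} and Corollary~\ref{cor:eff}). With a growing encoder, the efficiency statement holds for every smooth positive model on a cube (Theorem~\ref{thm:sieve}).

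\item \textbf{The loss is not specific to DREP.} We prove a tradeoff between encoder noise and efficiency for $\theta$ that applies to all first-order gradient estimators (Theorem~\ref{thm:tradeoff}).
\end{enumerate}

These results describe SGA in the basin of a nondegenerate maximizer, as the number of iterations grows. Section~\ref{sec:example} works out an example in closed form, and the proofs are in the appendix.

\section{Background}

Let $p_\theta(x,z)$ be a model with $\theta\in\rset^a$ and marginal log-likelihood $\ell(\theta;x)=\log p_\theta(x)$. Let $q_\phi(z|x)$ be an encoder with $\phi\in\rset^b$, reparameterized so that $f(\eps,\phi;x)\sim q_\phi(\cdot|x)$ when $\eps\sim\tilde q$. We write $\xi=(\theta,\phi)$ and $w_\xi(z)=p_\theta(x,z)/q_\phi(z|x)$, and often omit $x$. With $\beta=1-\alpha\in(0,1]$, the VR-IWAE objective is
\begin{equation}\label{eq:L}
L(\xi)=\frac1\beta\,\E\log\Big(\frac1N\sum_{j=1}^N w_\xi(Z_j)^\beta\Big),\qquad Z_j=f(\eps_j,\phi;X),
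\end{equation}
where $X\sim P$ and $\eps_1,\dots,\eps_N\sim\tilde q$ are independent. The law $P$ may be the population law (one-pass learning) or an empirical law. It may also be a point mass at a fixed data set $x$, as in Daudel and Roueff (2024).

Let $U_1,U_2,\dots$ be independent copies of $U=(X,\eps_1,\dots,\eps_N)$. Given a gradient estimator $g$, a compact convex set $\cK$ with Euclidean projection $\Pi_\cK$, and $\xi_0\in\cK$, we study
\begin{equation}\label{eq:sga}
\xi_k=\Pi_\cK\big(\xi_{k-1}+\gamma_k\,g(\xi_{k-1};U_k)\big),\qquad \gamma_k=k^{-2/3},\qquad \bar\xi_n=\frac1n\sum_{k=0}^{n-1}\xi_k .
\end{equation}
Separate constant learning-rate factors or preconditioners for $\theta$ and $\phi$ are covered by a linear change of variables in each block.

\section{Analyzing the Iterates of Importance-weighted VI}

\subsection{Notation and Assumptions}

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm and $y^{\otimes2}=yy^\top$. Define the $d\times b$ velocity matrix $v$ by $v(f(\eps,\phi;x))=\partial_\phi f(\eps,\phi;x)$. The score, the path derivative and the one-sample gradient are
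\[
s(z)=\nabla_\phi\log q_\phi(z|x),\qquad u(z)=v(z)^\top\nabla_z\log w_\xi(z),\qquad
r_\xi(z)=\begin{pmatrix}\nabla_\theta\log p_\theta(x,z)\\ u(z)-s(z)\end{pmatrix}.
\]
Thus $r_\xi(f(\eps,\phi;x))$ is the gradient of $\xi\mapsto\log w_\xi(f(\eps,\phi;x))$. A subscript $j$ means evaluation at $Z_j$, and $\omega_j=w_\xi(Z_j)^\beta/\sum_iw_\xi(Z_i)^\beta$.

\begin{defi}[REP and DREP estimators]
The REP estimator is $g^\R=\sum_j\omega_jr_j$. The DREP estimator $g^\D$ has the same $\theta$-block, and its $\phi$-block is $\sum_j(\alpha\omega_j+\beta\omega_j^2)u_j$. Equivalently,
\begin{equation}\label{eq:Delta}
g^\D=g^\R+\begin{pmatrix}0\\ \Delta\end{pmatrix},\qquad \Delta=\sum_j\omega_j\big(s_j-\beta(1-\omega_j)u_j\big).
\end{equation}
\end{defi}

We use three standing assumptions.
\begin{enumerate}[label=\textsf{(A\arabic*)}]
\item\label{A1} The latent space is $\rset^d$ or $[0,1]^d$. The densities $p_\theta(x,z)$ and $q_\phi(z|x)$ are positive and smooth in $(\xi,z)$. The map $f(\cdot,\phi;x)$ is a diffeomorphism of the latent space, and $f$ is smooth in $(\eps,\phi)$.
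\item\label{A2} For $\xi$ and $(\theta',\phi')$ in a neighborhood of $\cK$, the functions $\log w_\xi(f(\eps,\phi';X))$ and $r_\xi(f(\eps,\phi';X))$, and their derivatives in $(\xi,\phi')$ up to order three, are bounded by one random variable with finite moments of all orders.
\item\label{A3} There are an interior point $\xi^\star=(\theta^\star,\phi^\star)$ of $\cK$ and $c_0>0$ such that $\langle\nabla L(\xi),\xi-\xi^\star\rangle\le-c_0|\xi-\xi^\star|^2$ on $\cK$.
\end{enumerate}
Assumption \ref{A2} involves only log-weights, so the weights may have infinite variance. Assumption \ref{A3} holds on a small ball around any local maximizer with invertible Hessian. Under \ref{A1}--\ref{A2} we have $\E(\Delta|X)=0$, and both estimators have mean $\nabla L$ (Appendix~\ref{app:ibp}).

Let $H=-\nabla^2L(\xi^\star)\succ0$, and let $H_{\cdot\phi}$ consist of its last $b$ columns. For $\theta$ near $\theta^\star$, the implicit function theorem gives a $C^2$ local maximizer $\phi(\theta)$ of $L(\theta,\cdot)$ with $\phi(\theta^\star)=\phi^\star$. Set
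\[
J=\partial_\theta\phi(\theta^\star)=-H_{\phi\phi}^{-1}H_{\phi\theta},\qquad A=H_{\theta\theta}+H_{\theta\phi}J,\qquad Q=(I_a\ \ J^\top).
\]
The matrix $J$ describes how the best encoder moves with the model, and $-A$ is the Hessian of $\theta\mapsto L(\theta,\phi(\theta))$ at $\theta^\star$. We have
\begin{equation}\label{eq:QH}
QH=(A\ \ 0).
\end{equation}
At $\xi^\star$, we also define
\[
F=\E(s_1^{\otimes2}),\qquad \Lambda=\E(\Delta^{\otimes2}),\qquad C=\E(g^\R\Delta^\top).
\]
For each estimator, the quantities that we compare are
\[
\Va=\lim_{n\to\infty}n\,\E\big[(\bar\theta_n-\theta^\star)^{\otimes2}\big],\qquad
\Vl=\lim_{n\to\infty}\gamma_n^{-1}\,\E\big[(\theta_n-\theta^\star)^{\otimes2}\big].
\]

\subsection{Key Technical Results}\label{sec:key}

We first need a quantitative form of the classical expansions of Fabian (1968) and Polyak and Juditsky (1992). The proof follows the approach of Bach and Moulines (2011). We track the constants and allow a perturbation of the estimator, because the encoder will later grow with $n$.

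\begin{prop}\label{prop:sga}
Let $K\ge2$ and $\delta\in[0,1]$. Let $H$ be a symmetric matrix, let $g,\hat g$ be measurable, and set $h(\xi)=\E g(\xi;U)$. Suppose that $\cK$ contains the ball of radius $1/K$ around $\xi^\star$ and is contained in the ball of radius $K$. Suppose that for all $\xi\in\cK$, with $e=\xi-\xi^\star$,
\begin{gather*}
\langle h(\xi),e\rangle\le-|e|^2/K,\qquad |h(\xi)+He|\le K|e|^2,\\
\|g(\xi;U)\|_6\le K,\qquad\|g(\xi;U)-g(\xi^\star;U)\|_2\le K|e|,\qquad\|\hat g(\xi;U)-g(\xi;U)\|_6\le\delta .
\end{gather*}
Run \eqref{eq:sga} with $\hat g$. Then, for a universal constant $\kappa$ and all $n\ge1$,
\[
\Big\|\bar\xi_n-\xi^\star-\frac1n\sum_{k=1}^nH^{-1}g(\xi^\star;U_k)\Big\|_2\le K^\kappa\,(n^{-2/3}+\delta).
\]
If $\delta=0$, then $\gamma_n^{-1}\E[(\xi_n-\xi^\star)^{\otimes2}]$ converges to the solution $\Sigma$ of $H\Sigma+\Sigma H=\Gamma$, where $\Gamma=\E[g(\xi^\star;U)^{\otimes2}]$.
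\end{prop}

Under \ref{A1}--\ref{A3}, both estimators satisfy these conditions for some $K$, with $\delta=0$. By \eqref{eq:QH}, the $\theta$-rows of $H^{-1}$ are $A^{-1}Q$. Hence
\begin{equation}\label{eq:infl}
\bar\theta_n-\theta^\star=\frac1n\sum_{k=1}^nA^{-1}\big(g_\theta+J^\top g_\phi\big)(\xi^\star;U_k)+O_{L^2}(n^{-2/3}).
\end{equation}
The error of $\bar\theta_n$ is therefore governed by $g_\theta+J^\top g_\phi$, and the correlation between the two blocks matters. The next lemma reduces the comparison to one identity on the matrix $C$.

\begin{lem}\label{lem:compare}
Assume \ref{A1}--\ref{A3}. Then
\begin{equation}\label{eq:general}
\Va^\D-\Va^\R=A^{-1}\big(J^\top\Lambda J+QCJ+(QCJ)^\top\big)A^{-1}.
\end{equation}
Suppose in addition that
\begin{equation}\label{eq:key}
C=-c\,H_{\cdot\phi}\quad\text{for some scalar }c>0.
\end{equation}
Then $\Lambda\succ0$ and
\begin{equation}\label{eq:gaps}
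\Va^\D-\Va^\R=A^{-1}J^\top\Lambda JA^{-1},\qquad
\Vl^\D-\Vl^\R=\int_0^\infty(\mathrm e^{-tH})_{\theta\phi}\,\Lambda\,(\mathrm e^{-tH})_{\phi\theta}\,\rmd t .
\end{equation}
Both matrices are positive semidefinite. They are nonzero if $J\ne0$, and positive definite if $J$ has rank $a$.
\end{lem}

Proposition~\ref{prop:sga} and Lemma~\ref{lem:compare} are proved in Appendix~\ref{app:key}. The condition $J=0$ would mean that the best encoder does not depend on $\theta$ to first order.

\subsection{Comparing REP and DREP under an arbitrary mismatch}\label{sec:mismatch}

We now show that \eqref{eq:key} follows from the form of the usual encoders, whatever the model. Let $\mathcal A$ be the space of diagonal matrices or the space of lower triangular matrices.

\begin{enumerate}[label=\textsf{(B\arabic*)},series=B]
\item\label{B1} We have $f(\eps,\phi;x)=m_\phi(x)+\sigma_\phi(x)\eps$ on $\rset^d$, where $\sigma_\phi(x)\in\mathcal A$ has a positive diagonal, and one of the following holds.
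\begin{enumerate}[label=(\alph*)]
\item \emph{Linear encoder.} We have $m_\phi(x)=W\chi(x)$ and $\sigma_\phi(x)=\sigma$, where $\chi$ is a fixed feature map and $\phi$ is a smooth system of coordinates on the set of all pairs $(W,\sigma)$.
\item \emph{No amortization gap.} For $P$-almost every $x$, the REP gradient with respect to $(m,\sigma)\in\rset^d\times\mathcal A$, evaluated at $(\theta^\star,m_{\phi^\star}(x),\sigma_{\phi^\star}(x))$, has mean zero.
\end{enumerate}
\end{enumerate}
The base density $\tilde q$ need not be Gaussian. Mean-field and full-rank Gaussian VI on a fixed data set fall under (a), with $\chi=1$. Case (b) allows any architecture.

\begin{thm}\label{thm:elbo}
Let $N=1$ and assume \ref{A1}--\ref{A3} and \ref{B1}. Then \eqref{eq:key} holds with $c=1$, and $\Lambda=F$. Consequently,
\[
\Va^\D=\Va^\R+A^{-1}J^\top FJA^{-1}\qquad\text{and}\qquad \Vl^\D\succeq\Vl^\R ,
\]
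and both differences are nonzero whenever $J\neq0$.
\end{thm}

The proof is given in Appendix~\ref{app:mismatch}. Both algorithms converge to the same $\theta^\star$, and the divergence between the encoder and the posterior there can be arbitrarily large.

By \eqref{eq:QH} and \eqref{eq:key}, the vector $g^\R_\theta+J^\top g^\R_\phi$ is uncorrelated with the score. SGA has thus already projected the score out of the error of $\bar\theta_n$. No control variate of the form $Bs$, added to either block of the gradient, can lower $\Va^\R$. Sticking the landing adds the score back.

Theorem~\ref{thm:elbo} is the case $N=1$ of the following identity.

\begin{prop}\label{prop:collapse}
Assume \ref{A1}--\ref{A3} and \ref{B1}. For all $(N,\alpha)$, we have $C=-H_{\cdot\phi}+R$, where
\[
R=\E\sum_{i\ne j}\omega_i\omega_jT_{ij},\qquad T_{ij}=\beta(r_j-r_i)\big(s_j-(1-\omega_j)u_j\big)^\top-(\partial_zr)_j\,v_j .
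\]
In particular $QC=QR$ in \eqref{eq:general}, and $|R|\le\E\big[(1-\sum_j\omega_j^2)\max_{i,j}|T_{ij}|\big]$.
\end{prop}

Consider a sequence of problems in which the effective sample size $1/\sum_j\omega_j^2$ tends to $1$ in probability. This is the weight collapse studied by Daudel and Roueff (2024). If $J$, $A^{-1}$ and $\|\max_{i,j}|T_{ij}|\|_2$ stay bounded, then $R\to0$ by the Cauchy--Schwarz inequality. The first identity in \eqref{eq:gaps} then holds up to $o(1)$.

\subsection{Statistical efficiency}\label{sec:eff}

We turn to accurate encoders, for which DREP was designed. We consider two assumptions, and the second implies the first.
\begin{enumerate}[resume*=B]
\item\label{B2} For $P$-almost every $x$ and all $\eps$, the normalized weight $w_{\theta,\phi(\theta)}(f(\eps,\phi(\theta);x))/p_\theta(x)$ does not depend on $\theta$ near $\theta^\star$.
\item\label{B3} For $P$-almost every $x$ and all $\theta$ near $\theta^\star$, we have $q_{\phi(\theta)}(\cdot|x)=p_\theta(\cdot|x)$.
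\end{enumerate}
Assumption \ref{B2} allows any mismatch that is carried along unchanged as $\theta$ varies. A typical case is a location encoder in a model where $\theta$ translates the posterior. The missing information (Louis, 1982) is
\[
\Imis=\E\big[(\nabla_\theta\log p_{\theta^\star}(Z|X))^{\otimes2}\big],\qquad X\sim P,\quad Z\sim p_{\theta^\star}(\cdot|X).
\]

\begin{thm}\label{thm:eff}
Let $N\ge1$ and $\alpha\in[0,1)$, and assume \ref{A1}--\ref{A3}.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{B2}, we have $\E\nabla\ell(\theta^\star;X)=0$ and $A=-\E\nabla^2\ell(\theta^\star;X)$, and
\begin{equation}\label{eq:mle}
\bar\theta^\R_n-\theta^\star=\frac1n\sum_{k=1}^nA^{-1}\nabla\ell(\theta^\star;X_k)+O_{L^2}(n^{-2/3}).
\end{equation}
Moreover, $\Va^\D=\Va^\R+A^{-1}J^\top\Lambda JA^{-1}$.
\item Under \ref{B3}, we have $J^\top\Lambda J=\Imis/N$, and \eqref{eq:key} holds with $c=1/(\alpha N+\beta)$. In particular, $\Vl^\D\succeq\Vl^\R$, with a nonzero difference whenever $\Imis\ne0$.
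\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:eff}. The leading term of \eqref{eq:mle} is that of the maximum likelihood estimator. It contains no Monte Carlo noise and depends on neither $N$ nor $\alpha$. Two choices of $P$ give the following corollary at once.

\begin{coro}\label{cor:eff}
Assume \ref{A1}--\ref{A3} and \ref{B3}.
\begin{enumerate}[label=(\roman*)]
\item Let $P=p_{\theta^\star}$, and assume the information equality $A=\Var(\nabla\ell(\theta^\star;X))=:\Io$. Then
\[
\Va^\R=\Io^{-1},\qquad\Va^\D=\Io^{-1}+\frac1N\Io^{-1}\Imis\Io^{-1}.
\]
\item Let $P$ be a point mass. Then
\[
\E|\bar\theta_n^\R-\theta^\star|^2=O(n^{-4/3}),\qquad
\E|\bar\theta_n^\D-\theta^\star|^2=\frac{\tr(A^{-1}\Imis A^{-1})+o(1)}{Nn}.
\]
\end{enumerate}
\end{coro}

The ratio of the variances in (i) is unbounded. For $z\sim\mathcal N(\theta,1)$ and $x|z\sim\mathcal N(z,\varsigma^2)$, it equals $1+\varsigma^2/N$.

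\paragraph{Beyond the assumption \ref{B3}.} A finite-dimensional encoder rarely contains the posterior. We now remove this requirement by letting the encoder grow with $n$, while $N$ stays fixed.

Let $x\in[0,1]^{d'}$ and $z\in[0,1]^d$. Let $\mathcal P_D$ be the space of polynomials $\psi(x,z)$ of degree at most $D$ in each variable such that $\int\psi(x,z)\,\rmd z=0$ for all $x$. Write $\psi_\phi$ for the polynomial with coordinates $\phi$ in an $L^2$-orthonormal basis of $\mathcal P_D$. We take $q_\phi(z|x)\propto\exp\psi_\phi(x,z)$, with $\eps$ uniform on $[0,1]^d$ and $f$ the Knothe--Rosenblatt map, which inverts the successive conditional distribution functions. Set
\[
\lambda_\theta(x,z)=\log p_\theta(x,z)-\int\log p_\theta(x,z')\,\rmd z',\qquad
\mathcal B_D(\rho)=\big\{\xi:\ |\theta-\theta^\star|\le\rho,\ \|\psi_\phi-\lambda_{\theta^\star}\|_\infty\le\rho\big\}.
\]

\begin{thm}\label{thm:sieve}
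Let $\log p_\theta(x,z)$ be $C^\infty$ on $\Theta\times[0,1]^{d'+d}$, where $\Theta$ is open. Let $P=p_{\theta^\star}$ with $\theta^\star\in\Theta$, and suppose that the Fisher information $\Io$ at $\theta^\star$ is invertible. Fix $N\ge1$ and $\alpha\in[0,1)$. There exist $\rho_0,\nu>0$ with the following property.

Let $\rho\in(0,\rho_0]$ and $D=\lceil n^\nu\rceil$. Run $n$ steps of \eqref{eq:sga} on any compact convex set $\cK$ with $\mathcal B_D(\rho/3)\subset\cK\subset\mathcal B_D(\rho)$, from any point of $\cK$. Then, as $n\to\infty$,
\[
\sqrt n(\bar\theta_n^\R-\theta^\star)\Rightarrow\mathcal N\big(0,\Io^{-1}\big),\qquad
\sqrt n(\bar\theta_n^\D-\theta^\star)\Rightarrow\mathcal N\Big(0,\Io^{-1}+\frac1N\Io^{-1}\Imis\Io^{-1}\Big),
\]
and the second moments converge as well.
\end{thm}

The proof is given in Appendix~\ref{app:sieve}. The radius $\rho$ does not shrink with $n$, so $\cK$ can be centered at any sufficiently accurate pilot estimate. For $N=1$, the algorithm sees each observation once, draws one latent variable and evaluates one gradient of $\log p_\theta(x,z)$. The theorem counts draws and model evaluations. It says nothing about the arithmetic cost of this particular encoder.

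\paragraph{Related work.} Ch\'erief-Abdellatif et al.\ (2025) prove that the exact maximizer of the IWAE bound over a fixed encoder family is efficient when $N$ grows sufficiently faster than $\sqrt n$. Their estimator integrates the Monte Carlo draws out, so the choice of gradient estimator plays no role there. Theorem~\ref{thm:sieve} includes the Monte Carlo noise of training and keeps $N$ fixed.

A variance inflation governed by the missing information is familiar from multiple imputation and stochastic EM (Wang and Robins, 1998; Nielsen, 2000). Our results show that DREP incurs it and REP does not. The mechanism is related to the known fact that estimating a nuisance parameter can be better than using its true value (Pierce, 1982; Henmi et al., 2007). Salimans and Knowles (2013) exploit a similar cancellation of noise in VI for a fixed model. For $N=1$, the identity \eqref{eq:key} is a form of the generalized information equality (Newey and McFadden, 1994). Roeder et al.\ (2017) note that the score can act as a control variate for the $\phi$-gradient away from the optimum. The effect studied here concerns $\theta$ and holds at the optimum.

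\subsection{A tradeoff for all first-order gradient estimators}\label{sec:tradeoff}

It is natural to look for an estimator with the noiseless $\phi$-gradient of DREP and the efficiency of REP. We show that there is none, even in a Gaussian family. For $\mu,J\in\rset^b\setminus\{0\}$, consider
\begin{equation}\label{eq:family}
x\sim\mathcal N(\theta\mu,I_b),\qquad z|x\sim\mathcal N(x+\theta J,I_b),\qquad f(\eps,\phi;x)=x+\phi+\eps,
\end{equation}
with $\theta\in\rset$ and $P=\tilde q=\mathcal N(0,I_b)$. Here $\xi^\star=0$, and \ref{B3} holds with $\phi(\theta)=\theta J$. We have $\Io=|\mu|^2$ and $\Imis=|J|^2$.

\begin{defi}[First-order estimator]
A first-order estimator $G=(G_\theta,G_\phi)$ is a measurable function of $\xi$, $U$, an independent random seed, and the values of $\log p_\theta(X,\cdot)$ and $\nabla_{\theta,z}\log p_\theta(X,\cdot)$ at $Z_1,\dots,Z_N$. The same function is used for all models in \eqref{eq:family}.
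\end{defi}

This class contains REP, DREP, score-function estimators, and control variates fitted on the current samples. It excludes estimators that remember past iterations or look inside the model, such as those of Bauer and Mnih (2021). At $\xi^\star$, define
\[
\tau_\phi(G)^2=\sup_{\mu,J}\frac{\E|G_\phi|^2}{b/N},\qquad
\tau_\theta(G)^2=\sup_{\mu,J}\frac{\E(G_\theta+J^\top G_\phi-\mu^\top X)^2}{|J|^2/N}.
\]
The first quantity is the encoder noise of $G$ relative to that of REP. To interpret the second, let $G$ be unbiased given $X$ and satisfy the conditions of Proposition~\ref{prop:sga}. By \eqref{eq:infl}, $\tau_\theta(G)^2$ is then the worst-case excess of $\Va$ over the Cram\'er--Rao bound, relative to the excess of DREP.

\begin{thm}\label{thm:tradeoff}
Let $N\le b$. Every first-order estimator satisfies
\[
\tau_\phi(G)+\tau_\theta(G)\ge\sqrt{1-\frac{N-1}{b}} .
\]
For $t\in[0,1]$, the unbiased estimator $t\,g^\R+(1-t)g^\D$ has $\tau_\phi=t$ and $\tau_\theta=1-t$.
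\end{thm}

The proof is given in Appendix~\ref{app:tradeoff}. Mixtures of REP and DREP give the exact optimal tradeoff when $N=1$, and the asymptotically optimal one when $N/b\to0$. In these regimes, any first-order estimator with a noiseless $\phi$-gradient pays the full missing information in the worst case.

\subsection{Discussion and practical guidance}

\paragraph{Choice of estimator.} Our results do not contradict the SNR computations of Daudel and Roueff (2024), nor the case for DREP when the model is fixed. When $\theta$ is the target, they support using REP with averaging in the final phase of training. If $J$ is available, the estimator $(g_\theta^\R-J^\top\Delta,\ g_\phi^\D)$ keeps the encoder gradient of DREP and has $\Va=\Va^\R$, by \eqref{eq:infl}. Theorem~\ref{thm:tradeoff} shows that some such side information is needed.

\paragraph{Monitoring the bound can mislead.} A Taylor expansion and the moment bounds of Appendix~\ref{app:key} give $\E[L(\xi^\star)-L(\xi_n)]=\gamma_n\tr(\Gamma)/4+o(\gamma_n)$. Under \ref{B3}, we have $\tr\Gamma^\R-\tr\Gamma^\D=\tr(F)/N>0$. The last iterate of DREP therefore has the better bound and the worse estimate of $\theta$.

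\paragraph{Scope.} The remainder terms depend on the size of the encoder and on $N$, so the advantage of REP may appear only after many iterations. Singular Hessians, which occur with overparameterized networks, are not covered. For $N>1$, with weights that have not collapsed and without \ref{B2}, formula \eqref{eq:general} is exact but we do not determine its sign.

\section{Linear Gaussian example}\label{sec:example}

We revisit the example of Rainforth et al.\ (2018), for which Daudel and Roueff (2024) show that DREP multiplies the large-$N$ SNR by $4/\alpha$ when $\alpha>0$. Let $z\sim\mathcal N(\theta,I_d)$, $x|z\sim\mathcal N(z,I_d)$ and $P=\mathcal N(\theta^\star,2I_d)$. We fix the slope of the encoder at its optimal value, so that $q_\phi(\cdot|x)=\mathcal N(x/2+\phi,\sigma^2I_d)$ with $\sigma^2=2/3$. The posterior variance is $1/2$, so the encoder is misspecified.

With $m=\phi-\theta/2$, the normalized log-weight is $-|m+\sigma\eps|^2+|\eps|^2/2$ up to a constant. Hence $L(\xi)=\E\ell(\theta;X)+\Psi(m)$ for an even function $\Psi$. By symmetry,
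\[
\nabla^2\Psi(0)=\Big(-2+\frac{8\beta}3\,T\Big)I_d,\qquad T=\E\sum_j\omega_j(1-\omega_j)\eps_{j,1}^2,
\]
where $\eps_{j,1}$ is the first coordinate of $\eps_j$. Gaussian integration by parts gives $T<\E\sum_j\omega_j\eps_{j,1}^2=1-\beta T/3$. Thus $8\beta T/3<8\beta/(3+\beta)\le2$, and $\nabla^2\Psi(0)\prec0$. It follows that \ref{A3} holds near $(\theta^\star,\theta^\star/2)$, and that \ref{B2} holds with $\phi(\theta)=\theta/2$.

Here $A=J=I_d/2$, $s=\eps/\sigma$ and $u=-\eps/(3\sigma)$. Theorem~\ref{thm:eff} gives, for every $(N,\alpha)$,
\[
\Va^\R=2I_d,\qquad
\Va^\D=2I_d+\frac32\,\E\Big[\Big(\sum_j\omega_j\big(1+\tfrac\beta3(1-\omega_j)\big)\eps_j\Big)^{\otimes2}\Big]\succ2I_d .
\]
The first matrix is the Cram\'er--Rao bound. For $N=1$ the values per coordinate are as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\Var(g_\theta)$ & $\Var(g_\phi)$ & $\Va$ & $\Vl$\\
\hline
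REP & $7/6$ & $8/3$ & $2$ & $19/36$\\
DREP & $7/6$ & $1/6$ & $7/2$ & $28/36$\\
\hline
\end{tabular}
\end{center}
DREP divides the variance of the encoder gradient by $16$ and increases the asymptotic mean squared error of $\bar\theta_n$ by $75\%$.

\section{Conclusion}

The score term in the reparameterized gradient is usually regarded as noise to be removed. We showed that joint training uses it to cancel the Monte Carlo error of the model parameter. With a rich enough encoder the cancellation is complete to first order, and one draw per observation attains the Cram\'er--Rao bound. Removing the term costs the missing information, and for large encoders no first-order estimator avoids this cost.

Three questions remain open. The first is to extend the comparison to overparameterized encoders. The second is to locate the number of iterations after which REP overtakes DREP. The third is whether $J$ can be learned cheaply enough during training to combine the advantages of both.

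\appendix

\section{Integration by parts}\label{app:ibp}

\begin{lem}\label{lem:ibp}
Assume \ref{A1}--\ref{A2}, and fix $\xi\in\cK$ and $j$. Let $\zeta(z)$ be a smooth vector function, which may depend on $X$ and $(Z_i)_{i\ne j}$. Suppose that $\zeta(f(\eps_j,\phi';X))$ and its derivative in $\phi'$ are bounded near $\phi'=\phi$ by a square integrable variable. Then
\[
\E\big[\zeta(Z_j)s_j^\top\,\big|\,X\big]=\E\big[\partial_z\zeta(Z_j)\,v_j\,\big|\,X\big].
\]
\end{lem}

\begin{proof}
Condition on $X$ and $(Z_i)_{i\ne j}$. For $e\in\rset^b$, let $f_t=f(\eps_j,\phi+te;X)$, and let $s^t$ be the score at $\phi+te$. By \ref{A2}, $s^t(f_t)$ is dominated by a square integrable variable. Since $\partial_tq_{\phi+te}=(e^\top s^t)q_{\phi+te}$, Fubini's theorem gives
\[
\E\zeta(f_t)-\E\zeta(f_0)=\int\zeta\,(q_{\phi+te}-q_\phi)\,\rmd z=\int_0^t\E\big[\zeta(f_{t'})\,e^\top s^{t'}(f_{t'})\big]\rmd t' .
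\]
Differentiate both sides at $t=0$ by dominated convergence.
\end{proof}

Taking $\zeta=1$ gives $\E(s_j|X)=0$. Next, we have
\begin{equation}\label{eq:domega}
(\partial_{z_j}\omega_i)\,v_j=\beta\,\omega_i(\mathbf 1_{i=j}-\omega_j)\,u_j^\top .
\end{equation}
Taking $\zeta=\omega_j$ therefore gives $\E(\Delta|X)=0$. Finally, $\E g^\R=\nabla L$ follows by differentiating \eqref{eq:L} under \ref{A2}.

\section{Deferred proofs of Section~\ref{sec:key}}\label{app:key}

\subsection{Proof of Proposition~\ref{prop:sga}}

We write $x\lesssim y$ if $x\le K^cy$ for a universal $c$. Since $K\ge2$, this absorbs numerical constants. The assumptions imply $h(\xi^\star)=0$ and $H\succeq I/K$. Set
\[
e_k=\xi_k-\xi^\star,\qquad\hat g_k=\hat g(\xi_{k-1};U_k),\qquad y_k=e_{k-1}+\gamma_k\hat g_k,\qquad\eta_k=\gamma_k+\delta .
\]

\paragraph{First step: moments.} The projection gives $|e_k|\le|y_k|$. For a universal $c$ and all vectors $e,y$,
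\[
|e+y|^6\le|e|^6+6|e|^4\langle e,y\rangle+c\,(|e|^4|y|^2+|y|^6).
\]
We apply this to $y_k$, condition on the past, and use $|e_{k-1}|\le K$. For some $B\lesssim1$, we get
\[
\E|e_k|^6\le(1-6\gamma_k/K)\,\E|e_{k-1}|^6+B\gamma_k\big(\eta_k\E|e_{k-1}|^4+\eta_k^3\big).
\]
Since $B\eta|e|^4\le4|e|^6/K+K^2B^3\eta^3$, there is $B'\lesssim1$ such that
\[
\E|e_k|^6\le(1-2\gamma_k/K)\,\E|e_{k-1}|^6+B'\gamma_k\eta_k^3 .
\]
Let $k_0=(6K)^3$ and $B''=\max(KB',K^6k_0^2)$. We claim that $\E|e_k|^6\le B''\eta_k^3$ for all $k\ge1$. For $k\le k_0$, this follows from $|e_k|\le K$ and $\eta_k^3\ge k^{-2}$. For $k>k_0$, we have
\[
(\eta_{k-1}/\eta_k)^3\le k^2/(k-1)^2\le1+6/k\le1+\gamma_k/K .
\]
By induction, $\E|e_k|^6\le B''\eta_k^3(1-\gamma_k/K)+B'\gamma_k\eta_k^3\le B''\eta_k^3$. We conclude that
\begin{equation}\label{eq:moments}
\|e_k\|_6+\|e_{k-1}\|_6+\|y_k\|_6\lesssim\eta_k^{1/2}.
\end{equation}

\paragraph{Second step: linearization.} With $g_k^\star=g(\xi^\star;U_k)$, write
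\begin{equation}\label{eq:lin}
e_k=(I-\gamma_kH)e_{k-1}+\gamma_k(g_k^\star+M_k+\varrho_k),
\end{equation}
where
\begin{align*}
M_k&=g(\xi_{k-1};U_k)-g_k^\star-h(\xi_{k-1}),\\
\varrho_k&=\big(h(\xi_{k-1})+He_{k-1}\big)+(\hat g-g)(\xi_{k-1};U_k)+(e_k-y_k)/\gamma_k .
\end{align*}
The $M_k$ are martingale differences, and $\|M_k\|_2\lesssim\eta_k^{1/2}$. The projection acts only if $|y_k|>1/K$, and it moves the point by at most $\gamma_k|\hat g_k|$. Hence $|e_k-y_k|\le\gamma_kK^2|\hat g_k||y_k|^2$. H\"older's inequality and \eqref{eq:moments} give $\|\varrho_k\|_2\lesssim\eta_k$.

\paragraph{Third step: the average.} Divide \eqref{eq:lin} by $\gamma_k$ and sum by parts:
\[
H\sum_{k=1}^ne_{k-1}-\sum_{k=1}^ng_k^\star=\sum_{k=1}^nM_k+\sum_{k=1}^n\varrho_k+\Big[\frac{e_0}{\gamma_1}-\frac{e_n}{\gamma_n}+\sum_{k=1}^{n-1}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)e_k\Big].
\]
We have $\sum_{k\le n}\eta_k\le3n\eta_n$ and $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le k^{-1/3}$. The $L^2$ norms of the three terms on the right are therefore $\lesssim(n\eta_n)^{1/2}$, $\lesssim n\eta_n$ and $\lesssim n^{2/3}\eta_n^{1/2}$. Each of these is at most $n\eta_n$, because $\eta_n\ge n^{-2/3}$. Multiplying by $H^{-1}/n$ proves the first claim.

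\paragraph{Fourth step: the last iterate.} Let $\delta=0$ and $S_k=\E(e_k^{\otimes2})$. The variable $g_k^\star+M_k$ is centered given the past. So \eqref{eq:lin} and the bounds above give
\[
S_k=(I-\gamma_kH)S_{k-1}(I-\gamma_kH)+\gamma_k^2\Gamma+O(\gamma_k^{5/2}).
\]
Now use $H\Sigma+\Sigma H=\Gamma$ and $\gamma_{k-1}-\gamma_k=O(\gamma_k^{5/2})$. For large $k$, we obtain
\[
|S_k-\gamma_k\Sigma|\le(1-\gamma_k/K)\,|S_{k-1}-\gamma_{k-1}\Sigma|+O(\gamma_k^{5/2}).
\]
An induction as in the first step gives $S_k-\gamma_k\Sigma=O(\gamma_k^{3/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

By \eqref{eq:infl}, we have $\Va=A^{-1}\E[(Qg)^{\otimes2}]A^{-1}$. Since $Qg^\D=Qg^\R+J^\top\Delta$, this gives \eqref{eq:general}.

Assume \eqref{eq:key}. Then $QC=0$ by \eqref{eq:QH}, which proves the first identity in \eqref{eq:gaps}. Let $E=\diag(0,I_b)$. By \eqref{eq:Delta} and \eqref{eq:key},
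\[
\Gamma^\D-\Gamma^\R=-c\,(HE+EH)+\diag(0,\Lambda).
\]
The equation $H\Sigma+\Sigma H=\Gamma$ is linear, and its unique solution is $\int_0^\infty\mathrm e^{-tH}\Gamma\mathrm e^{-tH}\rmd t$. Therefore
\[
\Sigma^\D-\Sigma^\R=-cE+\int_0^\infty\mathrm e^{-tH}\diag(0,\Lambda)\,\mathrm e^{-tH}\,\rmd t .
\]
The $\theta\theta$-block of $E$ is zero, which proves the second identity.

If $\Lambda e=0$, then $\Delta^\top e=0$ almost surely. Then $Ce=0$, so $H_{\cdot\phi}e=0$ and $e=0$. Hence $\Lambda\succ0$, and the claims on the first matrix in \eqref{eq:gaps} follow. If $y$ lies in the kernel of the second matrix, then $(\mathrm e^{-tH})_{\phi\theta}\,y=0$ for all $t\ge0$. Differentiating at $t=0$ gives $H_{\phi\theta}y=0$, that is, $Jy=0$. \qed

\section{Deferred proofs of Section~\ref{sec:mismatch}}\label{app:mismatch}

We prove Proposition~\ref{prop:collapse}. Theorem~\ref{thm:elbo} then follows from Lemma~\ref{lem:compare}, because $R=0$ and $\Delta=s_1$ when $N=1$. All quantities are evaluated at $\xi^\star$. We write $\partial_\phi r$ for the derivative of $r_\xi(z)$ in $\phi$ at fixed $z$.

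\paragraph{First step: a consequence of \ref{B1}.} We show that
\begin{equation}\label{eq:closure}
\E\sum_j\omega_j(\partial_\phi r)_j=0 .
\end{equation}
The $\theta$-block of $r_\xi(z)$ does not depend on $\phi$. For the $\phi$-block, we start from
\[
\log w_\xi(m+\sigma\eps)=\log p_\theta(x,m+\sigma\eps)+\log\det\sigma-\log\tilde q(\eps).
\]
A perturbation $(\dot m,\dot\sigma)\in\rset^d\times\mathcal A$ moves $z=m+\sigma\eps$ along the field $Y(z)=\dot m+\dot\sigma\sigma^{-1}(z-m)$. It changes the log-weight at the rate
\[
\mathcal TY(z)=\nabla_z\log p_\theta(x,z)^\top Y(z)+\operatorname{div}Y .
\]
The operator $\mathcal T$ is linear and does not depend on $\phi$. The space $\mathcal A$ is closed under products and inverses. So the fields obtained in this way form the vector space
\[
\mathcal Y=\{z\mapsto y+Bz:\ y\in\rset^d,\ B\in\mathcal A\},
\]
which does not depend on $(m,\sigma)$.

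Let $v^{(k)}$ be the $k$-th column of $v$. The $\phi_k$-coordinate of $r$ is $\mathcal Tv^{(k)}$, and its derivative in $\phi_l$ is $\mathcal T(\partial_{\phi_l}v^{(k)})$. For every $x$ and $\phi$ we have $v^{(k)}\in\mathcal Y$, hence $\partial_{\phi_l}v^{(k)}\in\mathcal Y$. Case (b) states that $\E[\sum_j\omega_j\mathcal TY(Z_j)|X]=0$ for all $Y\in\mathcal Y$, so \eqref{eq:closure} holds in that case.

In case (a), view the $v^{(k)}$ as functions of $(x,z)$. They span the space of fields $W'\chi(x)+Bz$ with $W'$ arbitrary and $B\in\mathcal A$, which again does not depend on $\phi$. So $\partial_{\phi_l}v^{(k)}=ve$ for a deterministic vector $e$. The corresponding entry of \eqref{eq:closure} equals $e^\top\nabla_\phi L(\xi^\star)=0$.

\paragraph{Second step: the Hessian.} We differentiate $\nabla L=\E\sum_j\omega_jr_j$ in $\phi$ at fixed $U$. The derivative of $\log w_\xi(Z_j)$ is $u_j-s_j$. Using \eqref{eq:closure}, we get
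\begin{equation}\label{eq:hess}
-H_{\cdot\phi}=\E\sum_j\omega_j\Big\{(\partial_zr)_jv_j+\beta(r_j-g^\R)(u_j-s_j)^\top\Big\}.
\end{equation}

\paragraph{Third step: the covariance.} By \eqref{eq:domega}, we have $\Delta^\top=\sum_j\{\omega_js_j^\top-(\partial_{z_j}\omega_j)v_j\}$. Apply Lemma~\ref{lem:ibp} to $\zeta=\omega_jg^\R$, and then use \eqref{eq:domega} again:
\begin{equation}\label{eq:cov}
C=\E\sum_j\omega_j(\partial_{z_j}g^\R)v_j=\E\sum_j\omega_j^2\Big\{(\partial_zr)_jv_j+\beta(r_j-g^\R)u_j^\top\Big\}.
\end{equation}
Subtracting \eqref{eq:hess} from \eqref{eq:cov} gives
\[
C+H_{\cdot\phi}=\E\sum_j\omega_j\Big\{\beta(r_j-g^\R)\big(s_j-(1-\omega_j)u_j\big)^\top-(1-\omega_j)(\partial_zr)_jv_j\Big\}.
\]
This equals $R$, since $r_j-g^\R=\sum_{i\ne j}\omega_i(r_j-r_i)$ and $1-\omega_j=\sum_{i\ne j}\omega_i$. The bound on $|R|$ follows from $\sum_{i\ne j}\omega_i\omega_j=1-\sum_j\omega_j^2$. \qed

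\section{Deferred proofs of Section~\ref{sec:eff}}

\subsection{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

We begin with a computation for exact encoders. It does not use \ref{A3}.

\begin{lem}\label{lem:exact}
Assume \ref{A1}--\ref{A2}. Let $\phi(\theta)$ be a $C^2$ map such that $q_{\phi(\theta)}(\cdot|x)=p_\theta(\cdot|x)$ near $\theta^\star$ and $\xi^\star=(\theta^\star,\phi(\theta^\star))\in\cK$. Set $J=\partial_\theta\phi(\theta^\star)$, $A=-\E\nabla^2\ell(\theta^\star;X)$, $a_N=\alpha+\beta/N$ and $\bar s=N^{-1}\sum_js_j$. Then, at $\xi^\star$,
\[
g^\R=\begin{pmatrix}\nabla\ell+J^\top\bar s\\-\bar s\end{pmatrix},\qquad\Delta=\bar s,\qquad J^\top FJ=\Imis,\qquad C=-\frac{H_{\cdot\phi}}{Na_N}.
\]
Moreover, for all $e=(e_\theta,e_\phi)$,
\begin{equation}\label{eq:quad}
e^\top He=e_\theta^\top Ae_\theta+a_N(e_\phi-Je_\theta)^\top F(e_\phi-Je_\theta).
\end{equation}
\end{lem}

\begin{proof}
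The function $w_{\xi^\star}$ is constant in $z$, so $u=0$ and $\omega_j=1/N$. Differentiating $\log p_\theta(z|x)=\log q_{\phi(\theta)}(z|x)$ gives $\nabla_\theta\log p_{\theta^\star}(z|x)=J^\top s$. This proves the first three identities. Since $\E(s_j|X)=0$, we also have $C=\E(r_1s_1^\top)/N$.

Next, we differentiate $\nabla_\phi L=\E\sum_j(\alpha\omega_j+\beta\omega_j^2)u_j$ in $\xi$. As $u_j=0$ at $\xi^\star$, only the derivative of $u_j$ contributes. Now $u_j$ is the gradient of $\phi'\mapsto\log w_\xi(f(\eps_j,\phi';X))$ at $\phi'=\phi$, and this map is constant when $\xi=\xi^\star$. So only the mixed derivative in $(\xi,\phi')$ remains. At $\xi^\star$ and for fixed $z$, we have $\nabla_\xi\log w_\xi(z)=r(z)$. Lemma~\ref{lem:ibp} then gives
\[
-H_{\cdot\phi}=a_N\E[(\partial_zr)_1v_1]=a_N\E(r_1s_1^\top)=a_N\begin{pmatrix}J^\top F\\-F\end{pmatrix}.
\]
This proves the identity for $C$.

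It also shows that $(e_\theta,Je_\theta)$ and $(0,e_\phi-Je_\theta)$ are orthogonal for $H$, and that the second vector contributes the last term of \eqref{eq:quad}. For the first vector, differentiate $L(\theta,\phi(\theta))=\E\ell(\theta;X)$ twice and use $\nabla_\phi L(\xi^\star)=0$.
\end{proof}

Assume \ref{B2}. Then $\log w_{\theta,\phi(\theta)}(f(\eps,\phi(\theta);x))-\ell(\theta;x)$ does not depend on $\theta$. Differentiating at $\theta^\star$ gives $Qr_j=\nabla\ell(\theta^\star;X)$ for every $j$. The weights $\omega_j$ sum to one, so
\[
Qg^\R=\nabla\ell(\theta^\star;X).
\]
The same property gives $L(\theta,\phi(\theta))-L(\xi^\star)=\E[\ell(\theta;X)-\ell(\theta^\star;X)]$. Hence $\E\nabla\ell(\theta^\star;X)=0$ and $A=-\E\nabla^2\ell(\theta^\star;X)$, and \eqref{eq:mle} follows from \eqref{eq:infl}. Moreover, $QC=\E[\nabla\ell(\theta^\star;X)\,\E(\Delta|X)^\top]=0$, so \eqref{eq:general} completes the proof of (i). Part (ii) follows from Lemmas~\ref{lem:exact} and~\ref{lem:compare}, since $\Lambda=F/N$. \qed

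\subsection{Proof of Theorem~\ref{thm:sieve}}\label{app:sieve}

We compare the model with a nearby one for which the encoder is exact. Fix $\rho_1\in(0,1]$ such that the closed ball $\Theta_1$ of radius $\rho_1$ around $\theta^\star$ lies in $\Theta$, and let $\rho\le\rho_1$. All constants below are independent of $D$.

\paragraph{First step: an auxiliary model.} Let $\psi_{\phi(\theta)}$ be the orthogonal projection of $\lambda_\theta$ on $\mathcal P_D$, that is, its truncated Legendre expansion. The Legendre coefficients of a $C^\infty$ function on a cube decay faster than any power of the degree. The $C^k$ norms of the normalized Legendre polynomials grow polynomially. Since the projection commutes with $\partial_\theta$, for all $k$ and $m$ we have
\[
\|\psi_{\phi(\theta)}-\lambda_\theta\|_{C^k}=O(D^{-m}),
\]
where the norm is taken in $(\theta,x,z)\in\Theta_1\times[0,1]^{d'+d}$. Define
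\[
\hat p_\theta(x,z)=p_\theta(x)\,q_{\phi(\theta)}(z|x).
\]
As $p_\theta(z|x)\propto\exp\lambda_\theta(x,z)$, it follows that
\begin{equation}\label{eq:close}
\|\log\hat p-\log p\|_{C^k}=O(D^{-m})\quad\text{for all }k,m.
\end{equation}
The model $\hat p$ has the same marginal likelihood as $p$, and Lemma~\ref{lem:exact} applies to it. Let $L^\circ$, $g^\circ$ and $H$ be its objective, its REP or DREP estimator, and its negative Hessian at $\xi^\star=(\theta^\star,\phi(\theta^\star))$. Since $\E\nabla\ell(\theta^\star;X)=0$, we have $\nabla L^\circ(\xi^\star)=0$. We take $D$ large enough that $\|\psi_{\phi(\theta^\star)}-\lambda_{\theta^\star}\|_\infty\le\rho/6$.

\paragraph{Second step: strong concavity, uniformly in $D$.} On $\mathcal B_D(\rho_1)$, the densities $q_\phi$ and $p_{\theta^\star}(x)$ are bounded above and below by positive constants. For $e\in\rset^b$, the polynomial $\psi_e$ has zero integral in $z$. Therefore
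\[
e^\top Fe=\E\,\Var\big(\psi_e(X,Z_1)\,\big|\,X\big)\ge c\,\|\psi_e\|_{L^2}^2=c\,|e|^2
\]
for some $c>0$. The norm $|J|$ is bounded, because an orthogonal projection does not increase the $L^2$ norm of $\partial_\theta\lambda_\theta$. As $A=\Io\succ0$, identity \eqref{eq:quad} gives $H\succeq2c_1I$ for some $c_1>0$.

To extend this bound to a neighborhood, set $y_\xi=(\log\hat p_\theta,\log q_\phi)$ and write
\[
L^\circ(\xi)=\int p_{\theta^\star}(x)\,\Phi\big(y_\xi(x,z_1),\dots,y_\xi(x,z_N)\big)\,\rmd x\,\rmd z_{1:N},
\]
where
\[
\Phi\big((t_j,t_j')_{j\le N}\big)=\frac1\beta\log\Big(\frac1N\sum_j\mathrm e^{\beta(t_j-t'_j)}\Big)\prod_j\mathrm e^{t'_j}.
\]
The function $\Phi$ is smooth on $\rset^{2N}$ and does not depend on $D$. Let $y'_\xi$ and $y''_\xi$ be the first two derivatives of $y_\xi$ in a unit direction $e=(e_\theta,e_\phi)$. Their first components are bounded and Lipschitz in $\theta$, by \eqref{eq:close}. Their second components are $\psi_{e_\phi}-\E_{q_\phi}\psi_{e_\phi}$ and $-\Var_{q_\phi}\psi_{e_\phi}$, where $\|\psi_{e_\phi}\|_{L^2}\le1$. For $\xi\in\mathcal B_D(\rho)$, we have $\|q_\phi-q_{\phi(\theta^\star)}\|_\infty=O(\rho)$. Hence
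\begin{align*}
\|y_\xi\|_\infty+\|y'_\xi\|_{L^2}+\|y''_\xi\|_{L^1}&=O(1),\\
\|y_\xi-y_{\xi^\star}\|_\infty+\|y'_\xi-y'_{\xi^\star}\|_{L^2}+\|y''_\xi-y''_{\xi^\star}\|_{L^1}&=O(\rho),
\end{align*}
uniformly in $e$, $D$ and $\rho$.

The second derivative of $L^\circ$ in the direction $e$ is the integral of $p_{\theta^\star}(x)\{\nabla^2\Phi[y',y']+\nabla\Phi\cdot y''\}$. By the Cauchy--Schwarz inequality, $|\nabla^2L^\circ(\xi)+H|=O(\rho)$ on $\mathcal B_D(\rho)$. We choose $\rho_0$ so that this is at most $c_1$ for $\rho\le\rho_0$. Then $L^\circ$ is $c_1$-strongly concave on the convex set $\mathcal B_D(\rho)$.

\paragraph{Third step: polynomial bounds.} Call a quantity \emph{tame} if it is bounded by a fixed power of $D$ for large $D$, uniformly in $x$, $\eps$ and $\xi\in\mathcal B_D(\rho)$. The dimension $b$ is tame. For each $k$, the $C^k$ norm on $\mathcal P_D$ is at most a tame multiple of the $L^2$ norm. So the derivatives of $q_\phi$ in $(z,\phi)$ of any fixed order are tame. For the same reason, $\cK$ contains a ball around $\xi^\star$ whose inverse radius is tame. The diameter of $\cK$ is at most $4\rho$.

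The $i$-th coordinate of $f(\cdot,\phi;x)^{-1}$ is the conditional distribution function of $z_i$ given $z_1,\dots,z_{i-1}$. It is a ratio of integrals of $q_\phi$ whose denominator is bounded below, so its derivatives are tame. The Jacobian of this inverse map is triangular, and its diagonal entries are conditional densities, which are bounded below. By the inverse function theorem, the derivatives of $f$ in $(\eps,\phi)$ of any fixed order are tame.

It follows that $g^\circ$ and its first two derivatives in $\xi$ are tame. Let $g$ be the estimator for the true model. It is obtained from $g^\circ$ by replacing $\log\hat p$ and $\nabla_{\theta,z}\log\hat p$ with $\log p$ and $\nabla_{\theta,z}\log p$, at the same points $Z_j$. By \eqref{eq:close}, $\sup|g-g^\circ|=O(D^{-m})$ for every $m$.

\paragraph{Fourth step: conclusion.} Proposition~\ref{prop:sga} applies to the pair $(g^\circ,g)$, with $K=D^{c_2}$ for a constant $c_2$ and $\delta=O(D^{-m})$ for every $m$. Take $\nu=1/(12\kappa c_2)$ and $m\ge1/\nu$. The remainder is then $O(n^{-7/12})=o(n^{-1/2})$.

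By Lemma~\ref{lem:exact}, the $\theta$-block of $H^{-1}g^\circ(\xi^\star;U)$ equals $\Io^{-1}\nabla\ell(\theta^\star;X)$ for REP. For DREP it equals
\[
\Io^{-1}\Big(\nabla\ell(\theta^\star;X)+\frac1N\sum_j\nabla_\theta\log\hat p_{\theta^\star}(Z_j|X)\Big),\qquad Z_j\sim\hat p_{\theta^\star}(\cdot|X).
\]
These variables are centered and bounded uniformly in $D$. Given $X$, the terms of the sum over $j$ are independent and centered, and by \eqref{eq:close} their covariance tends to $\Imis$. The Lindeberg central limit theorem concludes the proof. \qed

\section{Deferred proof of Section~\ref{sec:tradeoff}}\label{app:tradeoff}

Let $\bar\eps=N^{-1}\sum_j\eps_j$. By Lemma~\ref{lem:exact}, the estimator $tg^\R+(1-t)g^\D$ equals $(\mu^\top X+J^\top\bar\eps,\ -t\bar\eps)$ at $\xi^\star$. This gives the last claim of Theorem~\ref{thm:tradeoff}.

For the lower bound, we may assume that $\tau_\phi(G)$ and $\tau_\theta(G)$ are finite. At $\xi^\star$, neither $\log p_\theta$ nor $\nabla_z\log p_\theta$ depends on $(\mu,J)$. So $G$ depends on the model only through the $N$ numbers
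\[
\partial_\theta\log p_\theta(X,Z_j)=\mu^\top X+J^\top\eps_j .
\]
Draw $J\sim\mathcal N(0,I_b)$ and $\mu\sim\mathcal N(0,\varsigma^2I_b)$, independently of each other and of everything else. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the vectors $\eps_j-\bar\eps$. Set $y=\Pi\bar\eps$, so that $\Pi\eps_j=y$ for all $j$. Let $\mathcal G$ be the $\sigma$-field generated by $U$, the random seed, $(I-\Pi)J$ and
\[
Y=\mu^\top X+y^\top\Pi J .
\]
Since $\mu^\top X+J^\top\eps_j=Y+\eps_j^\top(I-\Pi)J$, the estimator $G$ is $\mathcal G$-measurable. Moreover,
\[
T:=G_\theta+J^\top G_\phi-\mu^\top X=\big[G_\theta+G_\phi^\top(I-\Pi)J-Y\big]+(\Pi G_\phi+y)^\top\Pi J,
\]
and the bracket is $\mathcal G$-measurable. By Gaussian conditioning, the covariance of $\Pi J$ given $\mathcal G$ is
\[
\Pi-\frac{yy^\top}{\varsigma^2|X|^2+|y|^2}\ \succeq\ k_\varsigma\Pi,\qquad k_\varsigma=\frac{\varsigma^2|X|^2}{\varsigma^2|X|^2+|y|^2}\le1 .
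\]
Hence $\E T^2\ge\E[k_\varsigma|\Pi G_\phi+y|^2]$. By Minkowski's inequality and $\E|J|^2=b$,
\[
\big(\E[k_\varsigma|y|^2]\big)^{1/2}\le\|T\|_2+\|G_\phi\|_2\le\big(\tau_\theta(G)+\tau_\phi(G)\big)\sqrt{b/N}.
\]
The vector $\bar\eps\sim\mathcal N(0,I_b/N)$ is independent of $\Pi$, and $\Pi$ has rank $b-N+1$ almost surely. Thus $\E|y|^2=(b-N+1)/N$. Letting $\varsigma\to\infty$ and using monotone convergence completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}\small
\item Bach, F. and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{NeurIPS}.
\item Bauer, M. and Mnih, A. (2021). Generalized doubly reparameterized gradient estimators. \emph{ICML}.
\item Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. \emph{ICLR}.
\item Ch\'erief-Abdellatif, B.-E., Douc, R., Doucet, A. and Marival, H. (2025). On the asymptotics of importance weighted variational inference. arXiv:2501.08477.
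\item Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. \emph{JMLR} 24.
\item Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference: asymptotics for gradient estimators of the VR-IWAE bound. arXiv:2410.12035.
\item Daudel, K., Tran, M.-N. and Zhang, C. (2026). Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412.
\item Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. \emph{NeurIPS}.
\item Fabian, V. (1968). On asymptotic normality in stochastic approximation. \emph{Ann. Math. Statist.} 39.
\item Henmi, M., Yoshida, R. and Eguchi, S. (2007). Importance sampling via the estimated sampler. \emph{Biometrika} 94.
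\item Jiang, P., Matsubara, T. and Tran, M.-N. (2026). Bures--Wasserstein importance-weighted evidence lower bound: exposition and applications. arXiv:2602.04272.
\item Kim, K., Ma, Y.-A. and Gardner, J. R. (2024). Linear convergence of black-box variational inference: should we stick the landing? \emph{AISTATS}.
\item Kingma, D. P. and Welling, M. (2014). Auto-encoding variational Bayes. \emph{ICLR}.
\item Li, Y. and Turner, R. E. (2016). R\'enyi divergence variational inference. \emph{NeurIPS}.
\item Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. \emph{J. R. Statist. Soc. B} 44.
\item Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. \emph{Handbook of Econometrics}, vol.~4.
\item Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. \emph{Bernoulli} 6.
\item Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann. Statist.} 10.
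\item Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30.
\item Rainforth, T., Kosiorek, A. R., Le, T. A., Maddison, C. J., Igl, M., Wood, F. and Teh, Y. W. (2018). Tighter variational bounds are not necessarily better. \emph{ICML}.
\item Roeder, G., Wu, Y. and Duvenaud, D. (2017). Sticking the landing: simple, lower-variance gradient estimators for variational inference. \emph{NeurIPS}.
\item Rohleff, J. and Schropp, J. (2026). From the ELBO to maximum likelihood: convergence of variational autoencoders for nonlinear mixed-effects modeling. arXiv:2611.32372.
\item Salimans, T. and Knowles, D. A. (2013). Fixed-form variational posterior approximation through stochastic linear regression. \emph{Bayesian Analysis} 8.
\item Surendran, S., Godichon-Baggioni, A. and Le Corff, S. (2025). Theoretical convergence guarantees for variational autoencoders. \emph{AISTATS}.
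\item Tucker, G., Lawson, D., Gu, S. and Maddison, C. J. (2019). Doubly reparameterized gradient estimators for Monte Carlo objectives. \emph{ICLR}.
\item Wang, N. and Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. \emph{Biometrika} 85.
\end{list}

\end{document}
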